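\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\maj}{maj}
\DeclareMathOperator{\piv}{piv}
\DeclareMathOperator{\sig}{sig}
\DeclareMathOperator{\avg}{avg}

\title{Fair Learning via Arbitrary Solvers:\\ The Sample Cost of Bounded Group Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Methods for Bounded Group Loss in federated learning call an ordinary learning algorithm on a sequence of reweighted data sets. Their generalization guarantees rest on uniform convergence, and do not apply when the algorithm generalizes for another reason. We determine how much data fairness can cost when all that is known is that the algorithm, which may be improper, agnostically learns every distribution from $n$ examples. With $Z$ groups and tolerance $\eps$, the worst-case cost is $\Theta(n\log Z/\eps^2)$ examples per group once $Z$ is polynomially large. Protecting every subpopulation of mass at least $\alpha$ costs $\Theta(n\log(1/\alpha)/(\alpha\eps^2))$ examples in total, for $n$ at least about $\eps^{-2}$. The lower bounds hold against all algorithms, so drawing fresh data after every reweighting is optimal. In particular, there is a problem that is agnostically learnable at rate $N^{-1/2}$, while the loss of its worse-off half cannot be controlled at a rate faster than $N^{-1/4}$.
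\end{abstract}

\section{Introduction}

Bounded Group Loss (BGL) requires the average loss of every protected group to stay below a threshold~\cite{adw}. Hu, Wu and Smith~\cite{hws} enforce it in federated learning with a method called PFFL, in which a server repeatedly reweights the groups and trains a model on the reweighted data. They point out that any federated solver may perform the training step. Their fairness guarantee on the true distribution, however, depends on the Rademacher complexity of the whole model class. It can be vacuous for an expressive class even when the solver generalizes well.

This leaves a basic question open. \emph{If a solver learns every distribution from $n$ examples, how many examples does it take to learn a fair model?}

Giving the solver fresh data in each of the roughly $\eps^{-2}$ rounds of reweighting costs about $n/\eps^2$ examples. There are good reasons to expect that this is wasteful. The extra factor $\eps^{-2}$ has been removed for VC classes~\cite{zzcdl,peng} and for Lipschitz convex losses~\cite{hjz,levy}. In adaptive data analysis, $T$ statistical queries cost only about $\sqrt T$ times as much data as one~\cite{bassily}. In distribution-free boosting, the sample overhead is likewise about the square root of the number of rounds~\cite{blanc}. We show that no such saving is possible for fairness in general. Our contributions are as follows.

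\begin{itemize}
\item We prove that BGL with $Z$ groups can require $\Omega(n\log Z/\eps^2)$ examples per group. The bound applies to every algorithm, and it matches PFFL with fresh samples up to a constant.
\item We prove that BGL over all subpopulations of mass at least $\alpha\le1/2$ can require $\Omega(n\log(1/\alpha)/(\alpha\eps^2))$ examples in total, which is again tight. As a consequence, fairness can turn a sample complexity of $\eps^{-p}$ into $\eps^{-p-2}$ for every $p\ge2$.
\item The main tool is a solver whose expected test loss obeys an exact conservation law on every distribution. It lets us build a problem in which each good model uses up $\Omega(n)$ examples and a fair mixture needs many independent models.
\end{itemize}

\section{Background and Related Work}

\textbf{Fair and multi-distribution learning.}
The reweighting approach to BGL is due to Agarwal et al.~\cite{abdlw,adw}. Like~\cite{hws} and agnostic federated learning~\cite{mohri}, it is analyzed through uniform convergence. For $Z$ distributions sampled on demand and VC dimension $d$, the fresh-sample algorithm of~\cite{ahz} uses $\widetilde O(d/\eps^4+Z/\eps^2)$ examples. Zhang et al.~\cite{zzcdl} reduce this to $\widetilde O((d+Z)/\eps^2)$ by reusing data, and Peng~\cite{peng} obtains nearly the same bound. The cost of multiple groups has also been studied under bounded label noise~\cite{hsj} and in the transductive model~\cite{bdh}. Protecting all large subpopulations amounts to bounding the conditional value at risk (CVaR) of the loss. It is used when group labels are unavailable~\cite{dn,papadaki}, and it retains the $\eps^{-2}$ rate for Lipschitz convex losses on a Euclidean ball~\cite{levy}.

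\textbf{Learning without uniform convergence.}
Learnability does not imply uniform convergence~\cite{ssss}, and some problems can only be learned improperly~\cite{dss}. We therefore assume only that a learner exists. Lower bounds on the number of reweighting rounds~\cite{ky} do not answer our question, since one data set may serve many rounds. The closest result we know is that of Blanc, Hayderi, Koch and Tan~\cite{blanc}. They prove that boosting from advantage $\gamma$ has sample overhead $\widetilde\Omega(\gamma^{-2})$ when the weak learner works on \emph{smooth} distributions, whereas the overhead is $O(\gamma^{-1})$ when it works on all distributions. Our solver works on all distributions and has no excess risk in expectation, yet the overhead remains quadratic.

\section{Bounded Group Loss with an Arbitrary Solver}

We first define learning problems and solvers (Section~\ref{sec:setup}), and then two forms of BGL (Section~\ref{sec:forms}).

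\subsection{Setup: Learning Problems and Solvers}\label{sec:setup}

A \emph{learning problem} consists of a set $\mathcal X$ of examples, a class $\mathcal H$ of models, a benchmark class $\mathcal H_0\subseteq\mathcal H$, and a known loss $l:\mathcal H\times\mathcal X\to[0,1]$. An example includes its label, if it has one. Algorithms may output a finitely supported mixture $Q$ of models. We write
\[
l(Q,x)=\E_{h\sim Q}\,l(h,x),\qquad F_D(Q)=\E_{x\sim D}\,l(Q,x).
\]

\begin{definition}
An \emph{$(n,\eps)$-solver} takes $n$ i.i.d.\ examples from an arbitrary distribution $D$ and returns $Q$ with $\E F_D(Q)\le\inf_{h\in\mathcal H_0}F_D(h)+\eps$. An \emph{$(n,\eps,\delta)$-solver} instead satisfies $F_D(Q)\le\inf_{h\in\mathcal H_0}F_D(h)+\eps$ with probability at least $1-\delta$.
\end{definition}

This is improper agnostic learning with a bounded loss. An $(n,\eps,\eps)$-solver is also an $(n,2\eps)$-solver. Our upper bounds need only the guarantee in expectation, and our hard problems have solvers of both kinds.

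\subsection{Formulating Fairness: Known Groups and All Large Groups}\label{sec:forms}

\paragraph{Instantiation 1 (Known groups).}
There are $Z$ groups, with distributions $D_a$ and levels $\zeta_a\in[0,1]$. The algorithm receives $m$ i.i.d.\ examples from each group. The \emph{violation} of $Q$ is $\max_a\,(F_{D_a}(Q)-\zeta_a)$. Taking the groups to be attribute--label pairs gives the Conditional BGL of~\cite{hws}.

\paragraph{Instantiation 2 (All large groups).}
There is one population $D$, a level $\zeta$, and a mass $\alpha\in(0,1/2]$. The algorithm receives $N$ i.i.d.\ examples from $D$. The \emph{violation} of $Q$ is the supremum of $F_{D'}(Q)-\zeta$ over all distributions $D'\le D/\alpha$. If an example is an entire client, then $N$ counts participating clients, and the constraint protects the worst-off $\alpha$-fraction of unseen clients.

\medskip
An instance is \emph{feasible} if some $h^*\in\mathcal H_0$ has violation at most $0$. Our lower bounds allow all data to be pooled, so they apply to every federated protocol.

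\section{The Sample Cost of Fairness}

We describe the fresh-sample method and its guarantee in Sections~\ref{sec:alg} and~\ref{sec:upper}. Both follow standard arguments from multiplicative weights and smooth boosting~\cite{fs,ahz,servedio}. Our main result is the matching lower bound in Section~\ref{sec:lower}.

\subsection{Algorithm}\label{sec:alg}

Algorithm~\ref{alg:fresh} follows the outer loop of PFFL but never uses an example twice. Here $\sig(v)=1/(1+e^{-v})$. In Instantiation~2, the distribution $P_t$ is sampled by drawing $x\sim D$ and keeping it with probability $\sig(v_t(x))$.

\begin{algorithm}[h]
\caption{PFFL with fresh samples}\label{alg:fresh}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a solver, $\eps$, $T$. In Instantiation 2, set $\theta_1=\ln((1-\alpha)/\alpha)$.
\FOR{$t=1,\dots,T$}
\STATE Instantiation 1: set $\lambda_{t,a}\propto\exp(\eps\sum_{s<t}g_{s,a})$ and $P_t=\sum_a\lambda_{t,a}D_a$.
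\STATE Instantiation 2: set $v_t(x)=\eps\sum_{s<t}l(Q_s,x)-\theta_t$ and $P_t\propto\sig(v_t)\,D$.
\STATE Run the solver on $n$ fresh examples from $P_t$ to obtain $Q_t$.
\STATE Instantiation 1: for each $a$, draw $x_{t,a}\sim D_a$ and set $g_{t,a}=l(Q_t,x_{t,a})-\zeta_a$.
\STATE Instantiation 2: estimate $\mu'_t=\alpha^{-1}\E_D\sig(v_t+\eps\,l(Q_t,\cdot))$ to within $\eps$ from fresh examples. Set $\theta_{t+1}=\theta_t+\eps$ if the estimate exceeds $1+3\eps$, and $\theta_{t+1}=\theta_t$ otherwise.
\ENDFOR
\RETURN $\bar Q=\frac1T\sum_tQ_t$
\end{algorithmic}
\end{algorithm}

\subsection{Fairness guarantee}\label{sec:upper}

\begin{theorem}[Fairness Guarantee]\label{thm:upper}
Let $\eps,\delta\in(0,1/4]$, and suppose the problem has an $(n,\eps)$-solver. On every feasible instance, Algorithm~\ref{alg:fresh} achieves the following with probability at least $1-\delta$.
\begin{itemize}
\item[(a)] In Instantiation~1, take $T=\lceil2\eps^{-2}\ln((Z+1)/\delta)\rceil$. The violation is at most $5\eps$, using $m=(n+1)T$ examples per group.
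\item[(b)] In Instantiation~2, take $T=\lceil\eps^{-2}(2+\ln(1/(\alpha\delta)))\rceil$. The violation is at most $10\eps$, using $N=O\big((n+\eps^{-2}\ln(T/\delta))\,T/\alpha\big)$ examples.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:upper}. It uses no property of the model class.

\subsection{Lower bound}\label{sec:lower}

\begin{theorem}[Sample Lower Bound]\label{thm:lower}
There are absolute constants $c_0,\eps_0>0$ with the following property. Let $0<\eps\le\eps_0$, let $n\ge1/\eps$ be an integer, and consider either
\begin{itemize}
\item[(a)] Instantiation~1 with any $Z\ge(n/\eps)^{12}$ and $m\le c_0\,n\ln Z/\eps^2$, or
\item[(b)] Instantiation~2 with any $\alpha\in(0,1/2]$ and $N\le c_0\,n\ln(1/\alpha)/(\alpha\eps^2)$.
\end{itemize}
Then there is a learning problem with finitely many examples and models such that:
\begin{enumerate}
\item It has an $(n,0)$-solver. For all $\eps',\delta\in(0,1)$, it also has a $\big(2n+\lceil8\ln(2/\delta)/\eps'^2\rceil,\,\eps',\,\delta\big)$-solver.
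\item Every algorithm has violation greater than $\eps$, with probability at least $4/5$, on some feasible instance whose levels all equal $1/2$.
\end{enumerate}
\end{theorem}

For constant $\delta$, part (a) matches Theorem~\ref{thm:upper}(a) up to constants. Part (b) matches Theorem~\ref{thm:upper}(b) when $n\ge\eps^{-2}\ln T$. The algorithm in the lower bound knows the problem, has unlimited computation, and need not call the solver. Mixtures form a simplex on which the loss is linear, so the convexity of the objective required in~\cite{hws} does not by itself prevent this cost.

The gap can also be made to hold at every accuracy for a single problem.

\begin{corollary}\label{cor:rate}
For every $p\ge2$ there is a learning problem that has an $(n,\eps,\delta)$-solver with $n=O(\eps^{-p}+\eps^{-2}\ln(2/\delta))$ for all $\eps,\delta\in(0,1)$, and for which the following holds. For every $\alpha\le1/2$ and all sufficiently small $\eps$, achieving violation at most $\eps$ in Instantiation~2, with probability $1/2$ on all feasible instances, requires $N=\Omega(\eps^{-p-2})$. The implied constants depend only on $p$.
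\end{corollary}

By Theorem~\ref{thm:upper}(b), the exponent $p+2$ is the largest possible for fixed $\alpha$. At $p=2$, ordinary learning has rate $N^{-1/2}$ and fair learning has rate $N^{-1/4}$, up to a logarithm in the upper bound. We prove Theorem~\ref{thm:lower} and Corollary~\ref{cor:rate} in Appendix~\ref{app:lower}, using the construction below.

\section{The Hard Problem}\label{sec:hard}

The problem has two kinds of examples, \emph{rows} and \emph{columns}. A useful model stores $\Omega(n)$ distinct rows, and its loss on a column is a majority vote of those rows. If only $M$ rows have been observed, then some subpopulation of columns is biased against all such votes by about $\sqrt{n/M}$.

The difficulty is that a solver must succeed on every distribution, including a mixture of those $M$ rows and those unfavorable columns. We therefore let stored columns vote on the rows as well, with the opposite sign. The solver arranges for the two effects to cancel exactly on its own input distribution. On the true population of rows the second vote averages to nearly zero, so the first bias remains.

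\paragraph{Parameters.}
Let $\gamma_0$ be a sufficiently small absolute constant. Fix $\gamma\in(0,\gamma_0]$ and integers $n,M,W$ such that
\begin{equation}\label{eq:par}
n\ge1/\gamma,\qquad \Lambda:=M\gamma^2/n\ge1,\qquad W\ge R^6,\quad\text{where }R:=e^\Lambda n/\gamma .
\end{equation}
Put $\tau=10^{-7}\gamma$. Since $M\le R^2$ and $R\ge1/\gamma$, we have
\begin{equation}\label{eq:small}
M\le W/4,\qquad 2ne^\Lambda/W\le\tau,\qquad 15e^{-n/128}\le\tau,\qquad 10We^{-W/32}\le\tau .
\end{equation}
We write $\avg$ for the uniform average over $[W]$.

\subsection{Examples and models}

We use the potential of boost-by-majority~\cite{freund}. Let $\xi_1,\xi_2,\dots$ be independent uniform signs. For a list $y$ of $j\le n$ signs, define
\[
\maj(y)=\E\operatorname{sign}\Big(\sum_iy_i+\sum_{i=1}^{2n+1-j}\xi_i\Big),\qquad
\piv(y)=\Pr\Big(\sum_iy_i+\sum_{i=1}^{2n-j}\xi_i=0\Big).
\]
A vote changes a majority of $2n+1$ only if the other $2n$ votes are tied. A sum of at least $n$ uniform signs takes each value with probability at most $n^{-1/2}$. Hence, for a further sign $b$,
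\begin{equation}\label{eq:maj}
\maj(\emptyset)=0,\qquad \maj(y,b)-\maj(y)=b\,\piv(y),\qquad 0\le\piv(y)\le n^{-1/2}.
\end{equation}

Let $\sigma\in\{\pm1\}^{W\times W}$. For a set $I$ of row indices, $\maj_I(a)$ and $\piv_I(a)$ denote these functions of $(\sigma_{ka})_{k\in I}$. For a set $J$ of column indices, $\maj^J(k)$ and $\piv^J(k)$ denote these functions of $(\sigma_{ka})_{a\in J}$.

\begin{lemma}[Voting Matrix]\label{lem:matrix}
There is a matrix $\sigma$ with the following properties.
\begin{itemize}
\item[(a)] If $|J|\le n$, then $\avg\maj^J\le\tau$ and $\avg\sqrt n\,\piv^J\ge1/2-\tau$.
\item[(b)] For every $S\subseteq[W]$ of size $M$ there is a distribution $\lambda$ on $[W]$, with $\max_a\lambda_a\le e^\Lambda/(2W)$, such that
\[
\sum_a\lambda_a\maj_I(a)\ \ge\ \frac{\gamma\,|I\cap S|}{1600\,n}-2\tau\qquad\text{whenever }|I|\le n .
\]
\end{itemize}
\end{lemma}

Fix such a $\sigma$. An example is either a \emph{column} $a\in[W]$ or a \emph{row} $(k,r)\in[W]\times\{0,1\}^W$. The loss is $l=\frac12+\frac{c}{28}$, where the centered loss $c\in[-3,14]$ is defined for four kinds of models.

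\begin{itemize}
\item A \emph{benchmark model} $h_f$ is given by a symmetric matrix $f\in\{0,1\}^{W\times W}$ with rows $f_k$. It has $c=0$ on columns and $c=2\cdot\one\{r\ne f_k\}$ on the row $(k,r)$. These models form $\mathcal H_0$.
\item A \emph{voting model} consists of a set $I\subseteq[W]$ with $n/128\le|I|\le n$, vectors $r_i\in\{0,1\}^W$ for $i\in I$, and functions $\phi,\psi:[W]\to[-1,1]$. We require that $\phi=\maj_I$ outside at most $n$ columns, and that $\avg\psi\le2\tau$. Its centered loss is
\[
c(a)=\phi(a)-\tau,\qquad c(k,r)=-\psi(k)+\frac{|\{i\in I:r_i(k)\ne r(i)\}|}{n}-\tau .
\]
\item A \emph{fallback model} is a function $g:[W]\to[0,1]$ with $\avg g\ge1/4$. It has $c(a)=-2-\tau$ and $c(k,r)=16g(k)-2-\tau$.
\item The \emph{constant model} has $c\equiv\gamma$. It is needed only for Corollary~\ref{cor:rate}.
\end{itemize}

We call the fraction in the voting model's loss its \emph{mismatch term}. It is a pairwise consistency check, as in verifiable secret sharing~\cite{bgw}, and it penalizes a model for storing rows that were never observed.

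Let $D_f$ be the uniform distribution on the rows $(k,f_k)$, $k\in[W]$. The model $h_f$ has loss exactly $1/2$ on these rows and on all columns. The next lemma says that $M$ rows are too few to match it.

\begin{lemma}[Few Rows Are Unfair]\label{lem:few}
Let $f$ be a uniformly random symmetric binary matrix, and fix $S\subseteq[W]$ with $|S|\le M$. Suppose $Q$ is a function of $(f_k)_{k\in S}$ and of randomness independent of $f$. Then there is a distribution $\lambda$ on columns, with $\max_a\lambda_a\le e^\Lambda/(2W)$, such that $D^*=\frac23D_f+\frac13\lambda$ satisfies
\[
\Pr\big(F_{D^*}(Q)>\tfrac12+10^{-8}\gamma\big)\ge\tfrac9{10}.
\]
\end{lemma}

\subsection{A solver that conserves its loss}

Algorithm~\ref{alg:solver} accepts each example with probability proportional to the sensitivity of the model's loss \emph{at that example} to one more vote. The expected effect of a training example $x$ on a test example $x'$ is then antisymmetric in $(x,x')$, so it averages to zero. This resembles the conserved quantities of continuous-time learning dynamics in zero-sum games~\cite{mpp}.

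\begin{algorithm}[h]
\caption{The solver $\mathcal A$}\label{alg:solver}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_1,\dots,x_n$. Set $I=J=\emptyset$ and $\phi=\psi=0$.
\FOR{$j=1,\dots,n$}
\STATE Define $q_j(k,r)=\sqrt n\,\piv^J(k)\,\one\{k\notin I\}$ on rows and $q_j(a)=\sqrt n\,\piv_I(a)\,\one\{a\notin J\}$ on columns.
\STATE Accept $x_j$ with probability $q_j(x_j)$.
\STATE If a row $(k,r)$ is accepted, add $\sigma_{ka}\piv_I(a)$ to $\phi(a)$ for all $a\notin J$. Then add $k$ to $I$ and set $r_k=r$.
\STATE If a column $a$ is accepted, add $\sigma_{ka}\piv^J(k)$ to $\psi(k)$ for all $k\notin I$. Then add $a$ to $J$.
\ENDFOR
\RETURN the voting model $(I,(r_i),\phi,\psi)$ if $|I|\ge n/128$, and otherwise the fallback model $g(k)=\frac1n\sum_jq_j(k,\cdot)$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Solver Guarantee]\label{lem:solver}
Algorithm~\ref{alg:solver} always returns a valid model. Let $U$ be any list of at least $2n$ examples, and draw $x_1,\dots,x_n,x'$ from $U$ uniformly without replacement. Then, for every $h_f\in\mathcal H_0$,
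\[
\E\,l(\mathcal A(x_1,\dots,x_n),x')\le\E\,l(h_f,x').
\]
\end{lemma}

The three lemmas are proved in Appendix~\ref{app:lemmas}.

\section{Conclusions, Limitations, and Future Work}

Any agnostic solver can be made to satisfy Bounded Group Loss by giving it fresh data after each reweighting, and we have shown that the resulting sample cost is optimal in the worst case. A guarantee that reuses data must therefore rely on more than the solver's ability to learn every distribution.

Our hard problem is artificial, and its solver is improper: it competes with $\mathcal H_0$ while choosing from a larger class. The lower bound makes no claim about solvers that compete with every model they can output. It concerns the fairness of the model actually trained, rather than an average over training sets, and it uses the level $1/2$. For known groups, it also needs polynomially many groups. We do not determine the sharp cost for few groups or small levels.

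\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\begin{proof}[Proof of part (a)]
Since $g_{t,a}\in[-1,1]$, the regret bound for exponential weights gives
\[
\max_a\sum_tg_{t,a}\le\sum_t\langle\lambda_t,g_t\rangle+\frac{\ln Z}{\eps}+\eps T .
\]
Given the earlier rounds, $\langle\lambda_t,g_t\rangle$ has expectation at most $F_{P_t}(h^*)+\eps-\sum_a\lambda_{t,a}\zeta_a\le\eps$. Given also $Q_t$, the variable $g_{t,a}$ has expectation $F_{D_a}(Q_t)-\zeta_a$. By the Azuma--Hoeffding inequality, each of the $Z+1$ bounds
\[
\sum_t\langle\lambda_t,g_t\rangle\le2\eps T,\qquad T\big(F_{D_a}(\bar Q)-\zeta_a\big)\le\sum_tg_{t,a}+\eps T\quad(a\in[Z])
\]
fails with probability at most $e^{-\eps^2T/2}\le\delta/(Z+1)$. Together they give violation at most $5\eps$. Each round uses at most $n+1$ examples from any group.
\end{proof}

\begin{proof}[Proof of part (b)]
Let $\mu_t=\alpha^{-1}\E_D\sig(v_t)$, so that $\mu_1=1$. We analyze the process stopped at the first estimate whose error exceeds $\eps$.

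We claim that $1\le\mu_t\le1+4\eps$. Since $0\le(\ln\sig)'\le1$, we have $\mu_t\le\mu'_t\le e^\eps\mu_t$. If $\theta$ is unchanged, then $\mu_{t+1}=\mu'_t\in[1,1+4\eps]$. If $\theta$ is raised, then $\mu'_t>1+2\eps\ge e^\eps$, so the normalized mass stays at least $1$ while $\theta$ increases continuously by $\eps$. It ends at $\mu_{t+1}\le\mu_t$, because $l\le1$. This proves the claim.

It follows that $P_t\le D/\alpha$. Hence $F_{P_t}(Q_t)$ has conditional expectation at most $\zeta+\eps$, and $\sum_tF_{P_t}(Q_t)\le(\zeta+2\eps)T$ except with probability $e^{-2\eps^2T}\le\delta/3$.

Consider $\Psi_t=\theta_t+\alpha^{-1}\E_D\ln(1+e^{v_t})$, which satisfies $\Psi_1\le\ln(1/\alpha)+2$. Its derivative in $\theta$ is one minus the normalized mass, so raising $\theta$ does not increase it. Therefore
\[
\Psi_{t+1}-\Psi_t\le\eps e^\eps\mu_tF_{P_t}(Q_t)\le\eps\big(F_{P_t}(Q_t)+7\eps\big).
\]
For $D'\le D/\alpha$, the inequality $\ln(1+e^v)\ge\max\{v,0\}$ gives
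\[
\Psi_{T+1}\ge\theta_{T+1}+\E_{D'}v_{T+1}=\eps T\,F_{D'}(\bar Q).
\]
Thus $F_{D'}(\bar Q)\le\zeta+9\eps+\Psi_1/(\eps T)\le\zeta+10\eps$ for all such $D'$.

Each estimate averages variables in $[0,1/\alpha]$ with mean at most $3$. By Bernstein's inequality, $O(\ln(T/\delta)/(\alpha\eps^2))$ examples per round make all estimates accurate except with probability $\delta/3$. Rejection sampling accepts with probability $\alpha\mu_t\ge\alpha$. By a Chernoff bound, it uses $O(nT/\alpha)$ examples in total except with probability $\delta/3$.
\end{proof}

\section{Proofs of Lemmas~\ref{lem:matrix}--\ref{lem:solver}}\label{app:lemmas}

We first need an estimate for biased votes. Put $\beta=\gamma/\sqrt n$ and $\pi_0=\binom{2n}{n}4^{-n}\ge1/(2\sqrt n)$.

\begin{lemma}\label{lem:bias}
Let $y$ consist of at most $n$ independent signs, of which $s$ have mean $\beta$ and the rest have mean $0$. Then $\E\maj(y)\ge\gamma s/(4n)$. If $s=0$, then $\E\maj(y)=0$ and $\E\piv(y)=\pi_0$.
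\end{lemma}

\begin{proof}
The claims for $s=0$ follow from the definitions. In general, $\E\piv(y)$ is the probability that $2n$ independent signs, $s$ of them biased, sum to zero. Changing measure to uniform signs and applying Jensen's inequality gives
\[
\E\piv(y)=\pi_0\,\E\Big[\prod_{i\le s}(1+\beta\xi_i)\ \Big|\ \sum_{i\le2n}\xi_i=0\Big]\ge\pi_0(1-\beta^2)^{s/2}\ge\pi_0(1-\gamma^2)\ge\frac1{4\sqrt n}.
\]
Here we used that each $\xi_i$ remains uniform under the conditioning. The same bound holds for every prefix of $y$. By~\eqref{eq:maj},
\[
\E\maj(y)=\sum_i\E[y_i]\,\E\piv(y_1,\dots,y_{i-1})\ge\frac{s\beta}{4\sqrt n}=\frac{\gamma s}{4n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:matrix}]
\emph{One random column.} Fix $S$ and $I$, let $s=|I\cap S|$, and let $y\in\{\pm1\}^W$ be uniform. Define
\[
X=\sum_{k\in S}y_k,\qquad L=\prod_{k\in S}(1+\beta y_k),\qquad B=6e^\Lambda,\qquad\widetilde L=\min\{L,B\}.
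\]
Then $\E L=1$, $\E L^2=(1+\beta^2)^M\le e^\Lambda$, and $0\le L-\widetilde L\le L^2/(4B)$. In particular, $23/24\le\E\widetilde L\le1$.

Under the measure proportional to $L^2$, the signs in $S$ are independent with mean $2\beta/(1+\beta^2)$. Since $\beta\sqrt M=\sqrt\Lambda\ge1$,
\begin{equation}\label{eq:tail}
\E[L^2|X|]\le e^\Lambda(2\beta M+\sqrt M)\le3\beta Me^\Lambda .
\end{equation}

Let $G(X)=\E[\maj(y_I)\mid X]$, which is an odd function. Couple its values by ordering $S$ uniformly at random and changing its signs from $-1$ to $+1$ in that order. Each change raises $X$ by $2$. It falls in $I$ with probability $s/M$, and it then changes $\maj(y_I)$ by at most $2/\sqrt n$. Comparing $G(X)$ with $G(-X)$ yields
\[
|G(X)|\le\frac{s|X|}{M\sqrt n}.
\]
Both $L$ and $\widetilde L$ are functions of $X$. Lemma~\ref{lem:bias} and~\eqref{eq:tail} therefore give
\begin{equation}\label{eq:corr}
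\E[\widetilde L\maj(y_I)]\ge\frac{\gamma s}{4n}-\frac{s}{M\sqrt n}\cdot\frac{3\beta Me^\Lambda}{4B}=\frac{\gamma s}{8n}.
\end{equation}

\emph{A random matrix.} Choose $\sigma$ uniformly, and let $\widetilde L_S(a)$ be the value of $\widetilde L$ on column $a$. Over all admissible $I,J,S$, consider the averages
\[
\avg\maj^J,\qquad\avg\sqrt n\,\piv^J,\qquad\avg\maj_I,\qquad\avg\widetilde L_S,\qquad\avg(\widetilde L_S\maj_I).
\]
There are at most $5(W+1)^{M+n}$ of them. Each averages $W$ independent variables in $[-B,B]$, so it deviates from its mean by more than $\tau$ with probability at most $2e^{-W\tau^2/(2B^2)}$. We have $(M+n)B^2/\tau^2=O(R^4)=O(W^{2/3})$ and $W\ge\gamma_0^{-6}$. A union bound thus gives a matrix for which all deviations are at most $\tau$. Part (a) follows from Lemma~\ref{lem:bias}.

For part (b), let $\widetilde\lambda$ be the distribution proportional to $\widetilde L_S$. Since $\avg\widetilde L_S\in[1/2,2]$, inequality~\eqref{eq:corr} gives
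\[
\widetilde\lambda_a\le\frac{12e^\Lambda}{W},\qquad\sum_a\widetilde\lambda_a\maj_I(a)\ge\frac{\gamma|I\cap S|}{16n}-2\tau .
\]
Take $\lambda_a=0.99/W+0.01\,\widetilde\lambda_a$. Then $\lambda_a\le(0.99+0.12e^\Lambda)/W\le e^\Lambda/(2W)$, because $\Lambda\ge1$. The required lower bound follows from $\avg\maj_I\ge-\tau$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:few}]
Enlarge $S$ to size $M$, and take $\lambda$ from Lemma~\ref{lem:matrix}(b). Condition on $(f_k)_{k\in S}$ and on the independent randomness, so that $Q$ is fixed. For $k\notin S$, the row $f_k$ still has $W-M\ge3W/4$ independent uniform entries. By Hoeffding's inequality, any fixed vector is within Hamming distance $W/4$ of $f_k$ with probability at most $e^{-W/32}$.

Call a voting model \emph{lucky} if some $r_i$ with $i\in I\setminus S$ is this close to $f_i$. Call $h_{f'}$ \emph{lucky} if some $f'_k$ with $k\notin S$ is this close to $f_k$. Each model is lucky with probability at most $We^{-W/32}$. By Markov's inequality and~\eqref{eq:small}, with probability at least $9/10$ the mixture $Q$ gives lucky models total weight at most $\tau$. Assume that this event holds.

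Define $V(h)=2\E_{D_f}c(h,\cdot)+\E_\lambda c(h,\cdot)$, so that $F_{D^*}(h)=\frac12+V(h)/84$. A voting model that is not lucky satisfies
\[
\E_{D_f}c\ge\frac{|I\setminus S|}{4n}-3\tau,\qquad
\E_\lambda c\ge\frac{\gamma|I\cap S|}{1600n}-2\tau-\frac{ne^\Lambda}{W}-\tau .
\]
The first bound uses the symmetry of $f$. The term $ne^\Lambda/W\le\tau$ accounts for the columns where $\phi\ne\maj_I$. Since $|I|\ge n/128$, we obtain
\[
V(h)\ge\rho:=\frac{\gamma}{204800}-10\tau .
\]
The other models that are not lucky also have $V\ge\rho$. A fallback model has $V\ge2(2-\tau)-2-\tau\ge1$, a benchmark model has $V\ge4(1-M/W)\ge3$, and the constant model has $V=3\gamma$. Every model has $V\ge-9$. Therefore
\[
F_{D^*}(Q)-\frac12\ge\frac{\rho-10\tau}{84}=\frac{\gamma}{84}\Big(\frac1{204800}-2\cdot10^{-6}\Big)>10^{-8}\gamma .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:solver}]
\emph{Validity.} By~\eqref{eq:maj}, each $q_j$ takes values in $[0,1]$, and $\phi(a)=\maj_I(a)$ as long as $a\notin J$. Once $a$ enters $J$, the value $\phi(a)$ is frozen. Thus $\phi$ takes values in $[-1,1]$ and equals $\maj_I$ outside at most $n$ columns. In the same way, $\psi$ takes values in $[-1,1]$ and equals $\maj^J$ outside $I$. Lemma~\ref{lem:matrix}(a) and~\eqref{eq:small} give $\avg\psi\le\tau+2n/W\le2\tau$ and $\avg g\ge1/2-\tau-n/W\ge1/4$.

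\emph{Conservation.} Let $\mathcal F_j$ record the positions in $U$ of the first $j$ draws and the first $j$ acceptance decisions. Let $C_j$ be the function that equals $\phi(a)$ on columns and $-\psi(k)$ on rows after step $j$. Define an antisymmetric function $\omega$ on pairs of examples by
\[
\omega((k,r),a)=\sigma_{ka},\qquad\omega(a,(k,r))=-\sigma_{ka},
\]
with $\omega=0$ on pairs of the same kind. The two update rules say that
\[
C_j(x')-C_{j-1}(x')=n^{-1/2}\,\one\{x_j\text{ is accepted}\}\;\omega(x_j,x')\,q_j(x').
\]
Given $\mathcal F_{j-1}$, the function $q_j$ is fixed and the pair $(x_j,x')$ is exchangeable. Hence
\[
\E[C_j(x')-C_{j-1}(x')\mid\mathcal F_{j-1}]=n^{-1/2}\,\E[q_j(x_j)\,\omega(x_j,x')\,q_j(x')\mid\mathcal F_{j-1}]=0 .
\]
Since $C_0=0$, we conclude that $\E C_n(x')=0$.

\emph{The fallback.} Let $p_j$ be the probability, given $\mathcal F_{j-1}$, that step $j$ accepts a row. Put $Y_j=\sum_{i\le j}p_i$, and let $I_j$ be the set $I$ after step $j$. The process $\exp((1-e^{-1})Y_j-|I_j|)$ is a supermartingale starting at $1$. Consequently,
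\[
\Pr\big(|I_n|<n/128\text{ and }Y_n>n/32\big)\le\exp\Big(\frac n{128}-(1-e^{-1})\frac n{32}\Big)\le e^{-n/128}.
\]
Extend $g$ to examples by setting it to zero on columns. Given $\mathcal F_n$, the example $x'$ is uniform on the $|U|-n$ remaining positions. Given $\mathcal F_{j-1}$, the example $x_j$ was uniform on a superset of these positions, of size at most $|U|\le2(|U|-n)$. Thus $\E[g(x')\mid\mathcal F_n]\le2Y_n/n$. If $Y_n\le n/32$, it follows that
\[
\E[16g(x')-2\mid\mathcal F_n]\le-1\le\E[C_n(x')\mid\mathcal F_n].
\]
In all cases $16g-2-C_n\le15$. Let $\Delta\ge0$ be the mismatch term of the stored rows at $x'$. Combining the two possible outputs and using~\eqref{eq:small},
\[
\E\,c(\mathcal A(x_1,\dots,x_n),x')\le\E C_n(x')+15e^{-n/128}-\tau+\E\Delta\le\E\Delta .
\]

\emph{The mismatch term.} Fix $f$. Let $b(x)=1$ if $x$ is a row $(k,r)$ with $r\ne f_k$, and let $b(x)=0$ otherwise. Two rows with $b=0$ pass the consistency check, since $f$ is symmetric. Hence $\Delta\le\frac1n\sum_j(b(x_j)+b(x'))$, and $\E\Delta\le2\E b(x')=\E\,c(h_f,x')$.
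\end{proof}

\section{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:rate}}\label{app:lower}

We use a known conversion of leave-one-out bounds into high-probability bounds~\cite{acsz,dky}, and include its short proof.

\begin{lemma}\label{lem:loo}
Let $\mathcal B$ map unordered lists of examples to mixtures. Suppose that for every list $U=(x_1,\dots,x_u)$ with $u\ge u_0$ and every $h\in\mathcal H_0$,
\[
\frac1u\sum_{i=1}^u\big(l(\mathcal B(U\setminus x_i),x_i)-l(h,x_i)\big)\le\eps_1 .
\]
Then there is a $\big(u_0+\lceil8\ln(2/\delta)/\eps'^2\rceil,\,\eps_1+\eps',\,\delta\big)$-solver.
\end{lemma}

\begin{proof}
Let $T=\lceil8\ln(2/\delta)/\eps'^2\rceil$, and return the average $\bar Q$ of $Q_j=\mathcal B(x_1,\dots,x_{j-1})$ over $u_0<j\le u_0+T$. Fix $h\in\mathcal H_0$, and put $d_j=l(Q_j,x_j)-l(h,x_j)\in[-1,1]$.

Given $x_1,\dots,x_{j-1}$, the mean of $d_j$ is $F_D(Q_j)-F_D(h)$. Given instead the unordered list of $x_1,\dots,x_j$ and all later examples, the mean of $d_j$ is at most $\eps_1$, and every later $d_{j'}$ is determined. Apply Azuma--Hoeffding once forward and once backward in time. Each of the bounds
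\[
F_D(\bar Q)-F_D(h)\le\frac1T\sum_jd_j+\frac{\eps'}2,\qquad\frac1T\sum_jd_j\le\eps_1+\frac{\eps'}2
\]
fails with probability at most $e^{-T\eps'^2/8}\le\delta/2$. Finally, let $F_D(h)$ decrease to its infimum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Use the problem of Section~\ref{sec:hard} with $\gamma=10^8\eps$, and with $M,W$ chosen below. Discard the voting and fallback models that $\mathcal A$ never outputs. The class is then finite, and Lemmas~\ref{lem:few} and~\ref{lem:solver} still hold.

\emph{Claim 1.} Apply Lemma~\ref{lem:solver} to a list of $2n$ i.i.d.\ examples and average over the list. This shows that $\mathcal A$ is an $(n,0)$-solver. Next, let $\mathcal B(U)$ be the law of the output of $\mathcal A$ on $n$ examples drawn from $U$ without replacement. Lemma~\ref{lem:solver} verifies the hypothesis of Lemma~\ref{lem:loo} with $u_0=2n$ and $\eps_1=0$.

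\emph{Claim 2, case (a).} Take $W=Z-1$ and $M=\lfloor n\ln W/(12\gamma^2)\rfloor$. Then $1\le\Lambda\le(\ln W)/12$ and $W\ge(n/\gamma)^{12}$, so~\eqref{eq:par} holds. Let one group be $D_f$, and let the other groups be the point masses on the $W$ columns. The model $h_f$ shows that the instance is feasible at level $1/2$.

Draw $f$ uniformly and suppose $m\le M$. The sampled row indices are independent of $f$, so we may condition on them and apply Lemma~\ref{lem:few}. With probability at least $9/10$, the output has risk greater than $1/2+\eps$ on $D^*$. Since $D^*$ is a mixture of the groups, the violation exceeds $\eps$. Some fixed $f$ therefore has failure probability at least $9/10$. Finally, $M=\Omega(n\ln Z/\eps^2)$.

\emph{Claim 2, case (b).} Take $M=\lfloor n\ln(3/\alpha)/\gamma^2\rfloor$ and $W=\lceil R^6\rceil$. Then $1\le\Lambda\le\ln(3/\alpha)$, so~\eqref{eq:par} holds. Let
\[
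D=\alpha D_f+(1-\alpha)\,\mathrm{Unif}(\text{columns}).
\]
The model $h_f$ has constant loss $1/2$ on the support of $D$, so the instance is feasible. The distribution $D^*$ of Lemma~\ref{lem:few} satisfies $D^*\le D/\alpha$. This is clear on rows, and on a column
\[
\frac{\lambda_a}3\le\frac{e^\Lambda}{6W}\le\frac1{2\alpha W}\le\frac{1-\alpha}{\alpha W}.
\]
Draw $f$ uniformly and suppose $N\le M/(10\alpha)$. By Markov's inequality, the sample contains at most $M$ rows with probability at least $9/10$. Condition on the kinds and indices of the sampled examples, and apply Lemma~\ref{lem:few}. The violation exceeds $\eps$ with probability at least $0.81$, and so the same holds for some fixed $f$. Finally, $M/(10\alpha)=\Omega(n\ln(1/\alpha)/(\alpha\eps^2))$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
For $j\ge1$, let part $j$ be the problem from case (b) above with $\alpha=1/2$, $\gamma_j=2^{-j}\gamma_0$ and $n_j=\lceil\gamma_j^{-p}\rceil$. Take the disjoint union of their example sets. A model is a sequence of models, one for each part, and its loss on an example is that of the corresponding component. Benchmark models are sequences of benchmark models.

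Define $\mathcal B$ separately on each part. If its input has at least $2n_j-1$ examples from part $j$, it applies the rule from Claim~1 to them. Otherwise it uses the constant model of that part.

Consider a list of $u$ examples, of which $u_j$ lie in part $j$. By Lemma~\ref{lem:solver}, a part with $u_j\ge2n_j$ contributes at most zero to the leave-one-out excess loss. Every other part contributes at most $\gamma_ju_j/u$, since benchmark models have $c\ge0$. Splitting the parts at $\gamma_j=u^{-1/p}$ and using $2n_j\le4\gamma_j^{-p}$, the total is at most
\[
u^{-1/p}+\frac4u\sum_{j:\,\gamma_j>u^{-1/p}}\gamma_j^{1-p}\le9u^{-1/p}.
\]
Lemma~\ref{lem:loo} with $u_0=\lceil(18/\eps)^p\rceil$ and $\eps_1=\eps'=\eps/2$ gives the required solver.

For the lower bound, choose $j$ with $10^8\eps\le\gamma_j<2\cdot10^8\eps$, and use the hard instances of part $j$. With $\alpha=1/2$, they require $\Omega(n_j/\gamma_j^2)=\Omega(\eps^{-p-2})$ examples. They remain feasible for every smaller $\alpha$, because $h_f$ has constant loss, and decreasing $\alpha$ can only increase the violation.
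\end{proof}

\end{document}
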